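# When Popularity-Based Markets Converge, and the Role of Recency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Leucci, Panconesi, Raghavan and Terolli modelled a market whose users copy the past purchases of their neighbours in a network, and identified its limit in expectation. We determine when the random market itself reaches that limit. We allow any memory weights that ignore which products were bought and that almost surely forget each purchase. For non-degenerate preferences, conditionally on the order of the buyers, we give necessary and sufficient conditions for convergence in probability, for almost sure convergence, and for exponentially fast convergence of the market shares. Forgetting alone is not enough. If recent purchases weigh at least as much as older ones, however, the shares converge almost surely on every network, with a tail bound that is uniform over all such weights. The worst-case exponent of convergence is then exactly $\min\{1/2,1-\rho\}$, where $\rho$ is the spectral radius of the matrix of copying probabilities.

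## 1 Introduction

A recommender based on popularity feeds yesterday's sales into today's choices, so an accidental purchase may be copied many times over. Do such accidents average out? And how long must one watch a market before its sales are close to their predicted values?

Bressan et al. [1] introduced a model in which these questions can be posed precisely. Each buyer either follows her own taste or copies a past purchase of a neighbour, drawn according to time-dependent weights. Their main theorem states that, if old purchases are eventually forgotten, the *expected* recommendation probabilities tend to an explicit vector $x^\infty$. Their simulations suggested that the market shares also converge with high probability, and they left this as an open problem.

We replace convergence in expectation by three results about the random process. As in the proof in [1], the weights may depend on who bought when, but not on what was bought.

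The first two results are exact criteria. They assume that each purchase is almost surely forgotten and that preferences are non-degenerate, and they are conditional on the order of the buyers. Theorem 1 says when the recommendation probabilities converge, in probability and almost surely. The answer depends on the weights alone, and not on the network. Theorem 2 does the same for the market shares, and also says when deviations are exponentially unlikely. It implies that the open problem has a negative answer in its full generality.

The third result gives a positive answer whenever newer purchases weigh at least as much as older ones. This covers both scenarios simulated in [1], and it allows the memory to differ between users and to change arbitrarily from step to step. Theorem 3 is a finite-time tail bound for this whole class, with the best possible worst-case exponent. For example, suppose that $n$ users buy at equal rates, have initial histories of bounded length, and follow recommendations with probability at most a fixed $\alpha<1/2$. Then, on any graph, $O(\varepsilon^{-2}\log^2 n)$ purchases per user put every share within $\varepsilon$ of its limit with probability $1-1/n$.

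Section 2 reviews earlier work. Section 3 presents the model and the theorems, and Section 4 gives examples showing their limits. The theorems are proved in the appendix.

## 2 Related Work

The limit found in [1] is the equilibrium of the Friedkin–Johnsen model [2]. With uniform weights the market resembles a system of interacting urns, for which strong laws and fluctuation theorems are known [3, 4]. Singh, Moharir and Sahasrabudhe [5] treat networks with finite, time-homogeneous memory. In both settings the process has a finite-dimensional Markov description, which general weights do not provide.

A single user who copies herself is a step-reinforced, or elephant, random walk. With uniform memory it has a well-known transition at copying probability $1/2$. Bertenghi and Laulin [6] and Majumdar and Maulik [7] prove strong laws and functional limit theorems for regularly varying memory. The recent preprint [8] studies functional limits under non-uniform recall, using $\ell^p$ operator bounds such as Hardy's inequality. These limit theorems describe the walks they cover more finely than our results do. Our contribution is to give exact criteria without regularity assumptions, and a bound that holds uniformly over all recency-ordered memories on an asynchronous network. Lepsveridze and Mossel [9] take a similar worst-case view of deterministic averaging.

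We borrow several ideas.

- For weighted sums of independent variables, the largest-weight criterion for the weak law is due to Pruitt [10]. Almost sure summability of coin tosses is Hill's Borel property [11], and the logarithmic threshold for moving averages is due to Erdős and Rényi [12].
- Theorem 2(a) is an analogue of the wisdom-of-crowds criterion of Golub and Jackson [13].
- Concentration in terms of an influence matrix is standard [14], and the convex comparison in Lemma 1 goes back to Hoeffding [15].
- The proof of Theorem 3 uses the sharp maximal inequality of Hardy and Littlewood [16], the principle that random arrivals see time averages [17], and Montgomery-Smith's splitting of a sum into large and small coefficients [18].

## 3 The Market and Its Convergence

We recall the model of [1], following one product $p^*$.

**Users and the graph.** User $u\in\{1,\dots,n\}$ has a purchasing rate $f_u>0$, with $\sum_u f_u=1$. She has a preference $b_u\in[0,1]$ for $p^*$, a probability $\alpha_u\in[0,1)$ of following a recommendation, and an initial history of $k_u\ge1$ purchases. The weights $w_{vu}\geq 0$ of the arcs entering $u$ sum to one, and $\alpha_u=0$ if there are no such arcs.

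Put $Q_{uv}=\alpha_u w_{vu}$; this is the matrix $AM$ of [1]. Let $\rho$ be its spectral radius, and let
$$\alpha=\max_u\alpha_u,\qquad f_*=\min_u f_u,\qquad k_*=\max_u k_u .$$
Note that $\rho\le\alpha<1$.

**The purchasing process.** The initial purchases are labelled, in order, by a finite set $I_0$ of non-positive integers. Later purchases are labelled by their times $1,2,\dots$. Purchase $i$ has buyer $U_i$, and $\chi_i$ indicates whether the product is $p^*$. The *arrivals* $U_1,U_2,\dots$ are independent with law $f$. Given all arrivals and all earlier products, $\chi_t=1$ with probability
$$\pi_t=(1-\alpha_u)b_u+\sum_vQ_{uv}x_v^t,\qquad u=U_t. \tag{1}$$

**The weight of history.** In (1), $x_v^t=\sum_i h_v^{t,i}\chi_i$ is the probability that $v$ recommends $p^*$ at time $t$. The weights $h_v^{t,i}\ge0$ sum to one over $i$, and vanish unless $i<t$ and $U_i=v$. They are otherwise arbitrary functions of $U_1,\dots,U_{t-1}$.

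Let $N_u^t$ count the purchases $i\le t$ of $u$, including the initial ones. Her *local market share* $z_u^t$ is the fraction of these that are $p^*$.

**Definition 1.**

- *The past fades away* if, almost surely, $h_v^{t,i}\to0$ as $t\to\infty$ for all $v,i$.
- The weights are *recency-ordered* if $h_v^{t,i}\le h_v^{t,j}$ whenever $i<j<t$ and $U_i=U_j=v$.
- Preferences are *non-degenerate* if $0<b_u<1$ for all $u$.

**Remarks.** Uniform weights, sliding windows, and exponential or polynomial discounting by age are all recency-ordered. For recency-ordered weights the past always fades away, since a purchase followed by $m$ others of the same user has weight at most $1/(m+1)$.

The hypothesis in [1] is only $\mathbb E h_v^{t,i}\to0$. Example 1 shows that this is too weak even for convergence in expectation, which is why we use the almost sure form.

### 3.1 Analysis of the model

Let $x^\infty$ be the unique solution of
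$$x_u^\infty=(1-\alpha_u)b_u+\sum_vQ_{uv}x_v^\infty. \tag{2}$$
Call an arrival sequence *typical* if $N_v^t/t\to f_v$ and $h_v^{t,i}\to0$ for all $v,i$. When the past fades away, almost every sequence is typical. In Theorems 1 and 2 we condition on such a sequence, so the weights are fixed numbers. We write $\sigma_i$ for independent uniform signs.

For $j\ge k_v$ and $\varepsilon\in(0,1)$, let $\ell_{v,j}(\varepsilon)$ be the least $\ell$ such that, at some time $t$ with $N_v^{t-1}=j$, the last $\ell$ purchases of $v$ carry weight at least $\varepsilon$.

**Theorem 1.** *Suppose that preferences are non-degenerate, and condition on a typical arrival sequence. Then $\mathbb E x^t\to x^\infty$, and:*

*(a) $x^t\to x^\infty$ in probability if and only if $\max_{v,i}h_v^{t,i}\to0$.*

*(b) $x^t\to x^\infty$ almost surely if and only if $\sum_{i\ge1}h_v^{t,i}\sigma_i\to0$ almost surely for every $v$. A sufficient condition is $\max_{v,i}h_v^{t,i}=o(1/\log t)$.*

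*(c) For recency-ordered weights, $x^t\to x^\infty$ almost surely if and only if*
$$\sum_j2^{-\ell_{v,j}(\varepsilon)}<\infty\qquad\text{for all $v$ and all }\varepsilon\in(0,1). \tag{3}$$

For instance, suppose that a user with $j$ purchases recommends uniformly among her last $m(j)$. Then $x^t\to x^\infty$ in probability exactly when $m(j)\to\infty$. It converges almost surely exactly when $\sum_je^{-cm(j)}<\infty$ for every $c>0$. The first criterion accounts for the oscillations seen in [1] with a window of 100 purchases.

**Market shares.** The shares $z^t$ can converge when $x^t$ does not. Given the arrivals, purchase $s\ge1$ is a direct copy of purchase $i$ with probability
$$K(s,i)=Q_{U_sU_i}\,h_{U_i}^{s,i}.$$
Set $K(s,i)=0$ for $s\in I_0$, and let $R=\sum_{j\ge0}K^j$. The *influence* of purchase $i$ on user $u$ is
$$G_u^t(i)=\frac1{N_u^t}\sum_{s\le t,\ U_s=u}R(s,i).$$
This is the expected fraction of $u$'s purchases whose chain of copies passes through $i$. We write $G_u^t(S)=\sum_{i\in S}G_u^t(i)$.

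**Theorem 2.** *Suppose that preferences are non-degenerate, and condition on a typical arrival sequence. Then:*

*(a) $z^t\to x^\infty$ in probability if and only if $\max_{u,i}G_u^t(i)\to0$.*

*(b) $z^t\to x^\infty$ almost surely if and only if $\sum_{i\ge1}G_u^t(i)\sigma_i\to0$ almost surely for every $u$. A sufficient condition is $\max_{u,i}G_u^t(i)=o(1/\log\log t)$.*

*(c) $\Pr(\|z^t-x^\infty\|_\infty>\varepsilon)$ decays exponentially in $t$ for every $\varepsilon>0$ if and only if*
$$\sum_{s\le t}\sum_{i\in S_t}K(s,i)=o(t)\quad\text{for every sequence of sets with }|S_t|=o(t). \tag{4}$$

Condition (4) involves direct copies only. It says that no negligible set of purchases receives a positive fraction of the recommendations. The "if" statements of both theorems also hold for degenerate preferences.

**Speed of convergence.** For uniform weights, [1] states the bound $O(t^{\alpha-1})$ on the bias $\mathbb Ex^t-x^\infty$. The next theorem bounds the random error of the shares for all recency-ordered weights. Its probabilities are unconditional.

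**Theorem 3.** *(a) Let $0<\beta\le1/2$ and $\beta<1-\rho$. There is $c>0$ such that, for all recency-ordered weights, all $t\ge1$ and all $\varepsilon\in(0,1]$,*
$$\Pr\big(\|z^t-x^\infty\|_\infty>\varepsilon\big)\le6n\exp\Big(-c\,\varepsilon^{1/\beta}\,\frac{f_*t}{\log(e/f_*)}\Big). \tag{5}$$
*The constant $c$ depends only on $\beta$, $k_*$ and $Q$. If $\beta<1-\alpha$, it depends only on $\beta$, $k_*$ and $\alpha$.*

*(b) On every network with non-degenerate preferences, $(\mathbb E\|z^t-x^\infty\|_\infty^2)^{1/2}$ is $\Omega(t^{-1/2})$ for all weights, and is at least $t^{\rho-1-o(1)}$ for uniform weights.*

By (5), the error is $O((\log t/t)^\beta)$ almost surely and $O(t^{-\beta})$ in root mean square. For non-degenerate preferences there are therefore two regimes.

- If $\rho<1/2$, every recency-ordered memory has root mean square error $\Theta(t^{-1/2})$.
- If $\rho\ge1/2$, the worst case is $t^{\rho-1+o(1)}$, and uniform memory attains it. We do not determine the factor $t^{o(1)}$.

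The bound quoted in the introduction is (5) with $f_*=1/n$ and $\beta=1/2$.

## 4 Examples

Both examples have two users with equal rates. Each has only a self-loop, parameters $\alpha,b\in(0,1)$, and one initial purchase, which is $p^*$. Thus $x_u^\infty=b$. We number each user's purchases $1,2,\dots$.

**Example 1: forgetting in expectation is not enough.** When a user's number of purchases is a power of two, she recommends purchase $1$. When it lies strictly between $2^k$ and $2^{k+1}$, she recommends purchase $2^k+1$.

Since $N_u^{t-1}-1$ is binomial, the first case has probability $O(t^{-1/2}\log t)$. Hence $\mathbb Eh_u^{t,i}\to0$ for every $i$. But, given the arrivals, purchase $2^k+1$ is $p^*$ with probability $(1-\alpha)b+\alpha$. So
$$\mathbb Ex_u^t\to(1-\alpha)b+\alpha\ne b .$$
The proof in [1] factorises the expectation of a weight times a product indicator. That step fails here, because both depend on the arrivals.

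**Example 2: a chart that is rarely refreshed.** Choose integers $m_0=1$ and $1\le m_k\le2^{k-1}$ for $k\geq1$. While her number of purchases lies in $[2^k,2^{k+1})$, a user recommends uniformly from $J_k=(2^k-m_k,2^k]$. Thus the purchases in the epoch $P_k=(2^k,2^{k+1}]$ copy from $J_k$. The past fades away.

First let $m_k=1$. If $N_u^t\in P_k$ with $k\ge2$, then purchase $2^{k-1}$ was recommended throughout $P_{k-1}$, so its influence is at least $\alpha/4$. By Theorem 2(a), *the shares do not converge to $x^\infty$ in probability*. The same holds unconditionally, by the variance bound in Lemma 1(i).

Next let $\kappa=(1-\alpha)\min\{b,1-b\}$ and $m_k=\max\{1,\lfloor\log k/\log(1/\kappa)\rfloor\}$ for $k\ge1$. For $i\in J_k$ and $s\in P_l$ with $l\ge k$, we have $R(s,i)=\alpha^{l-k+1}/m_k$. Hence, when $N_u^t\in P_l$,
$$\max_iG_u^t(i)\le\frac1{N_u^t}+\max_{k\le l}\frac{(l-k+1)\max\{\alpha,1/2\}^{l-k}}{m_k}=O\Big(\frac1{\log\log t}\Big).$$
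So the shares converge in probability.

However, given the earlier purchases, $J_k$ consists entirely of $p^*$ with probability at least $\kappa^{m_k}\ge1/k$ for large $k$. By the conditional Borel–Cantelli lemma this happens infinitely often. Given the first $2^k$ purchases, those in $P_k$ are independent. Hoeffding's inequality and Borel–Cantelli then show that the share of $p^*$ within $P_k$ has upper limit $(1-\alpha)b+\alpha>b$. This rules out $z_u^t\to b$. Thus the $o$ in Theorem 2(b) cannot be replaced by $O$.

## Appendix

### Preliminaries

Put $e_i=\chi_i-x^\infty_{U_i}$. Let $d_i=\chi_i-\pi_i$ for $i\ge1$, and $d_i=e_i$ for $i\in I_0$. Then $|d_i|\le1$, and given the arrivals $d_1,d_2,\dots$ are martingale differences.

Subtracting (2) from (1) gives $e=d+Ke$. As $K$ is strictly lower triangular, $e=Rd$, and so
$$z_u^t-x_u^\infty=\sum_iG_u^t(i)\,d_i. \tag{6}$$
The rows of $K$ sum to at most $\alpha$. Hence the rows of $R$, and each $G_u^t$, sum to at most $B=1/(1-\alpha)$.

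Let $\kappa=\min_u(1-\alpha_u)\min\{b_u,1-b_u\}$. It is positive for non-degenerate preferences.

**Lemma 1.** *Condition on the arrivals. For every convex $\Phi:\mathbb R^t\to\mathbb R$,*
$$\mathbb E\Phi(\kappa\sigma_1,\dots,\kappa\sigma_t)\le\mathbb E\Phi(d_1,\dots,d_t)\le\mathbb E\Phi(\sigma_1,\dots,\sigma_t). \tag{7}$$
*Moreover, let $X_t=\sum_{i=1}^ta_{t,i}d_i$, where the $a_{t,i}\ge0$ are fixed and have bounded row sums. Then:*

*(i) $\kappa^2\sum_ia_{t,i}^2\le\mathbb EX_t^2\le\sum_ia_{t,i}^2$. Hence $X_t\to0$ in probability if $\max_ia_{t,i}\to0$, and conversely when $\kappa>0$.*

*(ii) $\Pr(|X_t|>\varepsilon)\le2\exp\big(-\varepsilon^2/(2\sum_ia_{t,i}^2)\big)$.*

*(iii) $X_t\to0$ almost surely if $\sum_ia_{t,i}\sigma_i\to0$ almost surely, and conversely when $\kappa>0$.*

*Proof.* Given the past, $d_s$ has mean zero and is supported on the endpoints of $[-\pi_s,1-\pi_s]$. By (1), this interval contains $[-\kappa,\kappa]$ and lies in $[-1,1]$. Among mean-zero laws on an interval, the one on the endpoints maximises the mean of every convex function. So we may replace $d_t$ by $\kappa\sigma_t$ for a lower bound, or by $\sigma_t$ for an upper bound. Averaging over $\sigma_t$ leaves a convex function of the other coordinates, and induction gives (7).

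Squares and exponentials in (7) give (i) and (ii). For the second sentence of (i), note that $X_t$ is uniformly bounded and that
$$\max_ia_{t,i}^2\le\sum_ia_{t,i}^2\le\max_ia_{t,i}\sum_ia_{t,i}.$$
For (iii), a uniformly bounded sequence tends to zero almost surely exactly when $\sup_{T'}\mathbb E\max_{T\le t\le T'}|X_t|\to0$ as $T\to\infty$. Apply (7) to this maximum, which is convex and positively homogeneous in $d$. ∎

**Lemma 2.** *A recency-ordered weighted average is a convex combination, with coefficients $\nu_m$, of the plain averages over the last $m$ purchases. The sum $\sum_{m\le l}\nu_m$ is at most the weight of the last $l$ purchases.*

*Proof.* List the weights from the newest as $a_1\ge\dots\ge a_j\ge a_{j+1}=0$. Put $\nu_m=m(a_m-a_{m+1})$ and sum by parts. This gives the combination, and also $\sum_{m\le l}\nu_m=\sum_{m\le l}a_m-la_{l+1}$. ∎

### Proof of Theorem 1

**Removing the network.** Let $y^t=x^t-x^\infty$ and $\xi_v^t=\sum_{i\ge1}h_v^{t,i}d_i$. Since $e_i=d_i+(Qy^i)_{U_i}$ for $i\ge1$,
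$$y_v^t=\xi_v^t+\sum_{i\ge1}h_v^{t,i}(Qy^i)_v+o(1). \tag{8}$$
The last term is the deterministic contribution of $I_0$.

Because each fixed weight tends to zero, every bounded sequence $Y_i\ge0$ satisfies $\limsup_t\sum_{i\geq1}h_v^{t,i}Y_i\le\limsup_iY_i$. Thus (8) gives, on every path,
$$(1-\alpha)\limsup_t\|y^t\|_\infty\le\limsup_t\|\xi^t\|_\infty\le(1+\alpha)\limsup_t\|y^t\|_\infty .$$
The same argument applies with $\mathbb E\|\cdot\|_\infty$ or $\|\mathbb E\,\cdot\|_\infty$ in place of $\|\cdot\|_\infty$.

As $\mathbb E\xi^t=0$, we get $\mathbb Ey^t\to0$. We also see that $y^t\to0$ if and only if $\xi^t\to0$, both in probability and almost surely. Lemma 1(i) and (iii) now give the equivalences in (a) and (b). Lemma 1(ii) and Borel–Cantelli give the sufficient condition in (b).

For (c), we test the criterion in (b) for a fixed user and omit her index. We may attach signs to her initial purchases too, since this changes the sums by $o(1)$.

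**"If" side of (c).** Recency ordering gives $\ell_j(\eta\varepsilon)\le\lceil\eta\,\ell_j(\varepsilon)\rceil$ for $0<\eta\le1$. So (3) implies $\sum_je^{-c\ell_j(\varepsilon)}<\infty$ for every $c>0$.

Let $\bar\sigma_{j,m}$ be the average sign of the last $m$ among her first $j$ purchases. By Lemma 2, at every time when she has exactly $j$ purchases,
$$\Big|\sum_ih^{t,i}\sigma_i\Big|\le\varepsilon+\max_{\ell_j(\varepsilon)\le m\le j}|\bar\sigma_{j,m}|.$$
The maximum exceeds $\varepsilon$ with probability at most
$$\sum_{m\ge\ell_j(\varepsilon)}2e^{-m\varepsilon^2/2}=O_\varepsilon\big(e^{-\ell_j(\varepsilon)\varepsilon^2/2}\big).$$
This is summable in $j$. As $\varepsilon$ is arbitrary, the weighted sums tend to zero almost surely.

**"Only if" side of (c).** Suppose that $\sum_j2^{-\ell_j}=\infty$, where $\ell_j=\ell_j(\varepsilon)$. Consider the windows $(j-\ell_j,j]$. For each length $1,2,\dots$ in turn, select a maximal family of windows of that length that are disjoint from each other and from those already selected.

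Every window meets a selected window that is no longer than itself. A selected window of length $l_0$ meets at most $2l$ windows of length $l\ge l_0$. Therefore, for an absolute constant $C$,
$$\infty=\sum_j2^{-\ell_j}\le\sum_{j\text{ selected}}\ \sum_{l\ge\ell_j}2l\,2^{-l}\le C\sum_{j\text{ selected}}2^{-\lceil\ell_j/2\rceil}.$$

For each selected $j$, take a time that attains $\ell_j$. At that time the last $\lceil\ell_j/2\rceil$ purchases carry weight at least $\varepsilon/2$. Consider the event that their signs all agree with the sign of the weighted sum over the older purchases, counting zero as positive. Given the older signs, it has probability $2^{-\lceil\ell_j/2\rceil}$.

The selected windows are disjoint, so these events are independent, and almost surely infinitely many occur. On each of them the whole sum has absolute value at least $\varepsilon/2$. So the criterion in (b) fails. ∎

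### Proof of Theorem 2

**The initial history disappears.** The sequence $g=R\mathbf 1_{I_0}$ is bounded and satisfies $g_s=(Kg)_s$ for $s\ge1$. Since $K(s,i)\to0$ for each $i$, we get $\limsup g_s\le\alpha\limsup g_s$. Hence $g_s\to0$, and so $G_u^t(I_0)\to0$.

The equivalences in (a) and (b) now follow from (6) and Lemma 1.

**The sufficient condition in (b).** Fix $\eta>0$ and let $t_j=\lceil(1+\eta)^j\rceil$. We have $\sum_iG_u^{t_j}(i)^2=o(1/\log j)$. By Lemma 1(ii) and Borel–Cantelli, $z^{t_j}\to x^\infty$ almost surely. Between $t_j$ and $t_{j+1}$, the share $z_u^t$ moves by at most $N_u^{t_{j+1}}/N_u^{t_j}-1$, which tends to $\eta$. Let $\eta\to0$.

**From direct copies to influence.** We claim that (4) is equivalent to
$$\max_uG_u^t(S_t)\to0\quad\text{whenever }|S_t|=o(t). \tag{9}$$
Since $R\ge K$, (9) implies (4).

Conversely, assume (4). Let $\phi^t$ be vectors indexed by the purchases up to $t$, with entries in $[0,1]$ and sum $o(t)$. For every $\eta>0$ we have $\phi^t\le\eta+\mathbf 1_{\{\phi^t>\eta\}}$, and the set $\{\phi^t>\eta\}$ has size $o(t)$. So $K\phi^t$, restricted to the purchases up to $t$, again has entries in $[0,1]$ and sum $o(t)$.

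By induction, $\sum_{s\le t}(K^j\mathbf 1_{S_t})_s=o(t)$ for each $j$. This sum is also at most $\alpha^j(t+|I_0|)$. Summing over $j$ and using $N_u^t\sim f_ut$ proves (9).

**"If" side of (c).** Fix $\varepsilon>0$. By (9) and a diagonal argument, there is $\delta>0$ such that, for large $t$, $G_u^t(S)\le\varepsilon/2$ whenever $|S|\le\delta t$.

Let $S$ consist of $I_0$ and all $i$ with $G_u^t(i)>2B/(\delta t)$. Then $|S|\le\delta t$ for large $t$, so $S$ contributes at most $\varepsilon/2$ to (6). The squares of the other coefficients sum to at most $2B^2/(\delta t)$. Lemma 1(ii) gives exponential decay.

**"Only if" side of (c).** If (9) fails, there are $u$, $\eta>0$ and sets $S_t\subseteq\{1,\dots,t\}$ of size $o(t)$ with $G_u^t(S_t)\ge\eta$ along a subsequence. Let $X=\sum_{i\ge1}G_u^t(i)d_i$, so that $X\le B$.

With probability at least $2^{-|S_t|-1}$, all signs in $S_t$ are positive and the weighted sum of the other signs is nonnegative. Thus (7) gives
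$$B\Pr(X>\kappa\eta/2)\ \ge\ \mathbb E(X-\kappa\eta/2)_+\ \ge\ 2^{-|S_t|-1}\kappa\eta/2\ =\ e^{-o(t)}.$$
Since $z_u^t-x_u^\infty=X+o(1)$, exponential decay fails. ∎

### Proof of Theorem 3

We use the Hardy–Littlewood maximal theorem [16] in the following form. Let $p>1$ and $a_1,\dots,a_N\ge0$, and put $a_j^*=\max_{1\le m\le j}(a_{j-m+1}+\dots+a_j)/m$. Then
$$\sum_j(a_j^*)^p\le\Big(\frac p{p-1}\Big)^p\sum_ja_j^p. \tag{10}$$

Part (a) has three steps. We bound the influence of one fixed set of purchases, extend the bound to all sets, and deduce concentration.

Choose $\beta<\gamma<1/p<1-\rho$, so that $\rho p/(p-1)<1$. Choose $\lambda\in(0,1]$ so small that
$$\theta=e^{\lambda/p}\frac p{p-1}\qquad\text{satisfies}\qquad\theta\rho<1.$$
Then $(I-\theta Q)^{-1}$ exists and is nonnegative. Let $\Gamma$ be its largest row sum. If $\beta<1-\alpha$, make these choices with $\alpha$ in place of $\rho$, so that $\Gamma\le1/(1-\theta\alpha)$.

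Below, $C$ denotes constants depending only on $\beta,\gamma,p,\lambda,B,k_*$ and an upper bound for $\Gamma$. This gives the dependence claimed in the theorem.

**Step 1: one fixed set.** For a sequence $g\ge0$ indexed by purchases, write
$$\|g\|_u=\Big(\frac1{f_u}\sum_{i\le t,\ U_i=u}g_i^p\Big)^{1/p}.$$

**Lemma 3.** *Let the weights be recency-ordered. Let $S\subseteq\{1,\dots,t\}$ be deterministic, let $L\ge|S|\ge1$, and put $g=R\mathbf 1_{S\cup I_0}$. With probability at least $1-2n^2e^{-L}$, we have $\|g\|_u\le C(L/f_*)^{1/p}$ for all $u$.*

*Proof.* For $s\ge1$, let $g_v^*(s)$ be the maximum over $m$ of the average of $g$ over the last $m$ purchases of $v$ before $s$. Put $g_v^*=0$ on $I_0$. Since $g=\mathbf 1_{S\cup I_0}+Kg$, Lemma 2 gives
$$g_s\le\mathbf 1_{S\cup I_0}(s)+\sum_vQ_{U_sv}\,g_v^*(s). \tag{11}$$
Let $a_1,a_2,\dots$ be the values of $g$ at the purchases of $v$. If $s\geq1$ is her $j$-th purchase, then $g_v^*(s)=a_{j-1}^*$. So (10) gives
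$$\|g_v^*\|_v\le\frac p{p-1}\|g\|_v. \tag{12}$$

We must transfer this bound from the purchase times of $v$ to those of $u$. Because $S$ is deterministic, $\phi_s=(g_v^*(s)/B)^p\in[0,1]$ is a function of $U_1,\dots,U_{s-1}$. Let
$$W=\sum_{s=1}^t\phi_s,\qquad W_u=\sum_{s=1}^t\phi_s\mathbf 1_{\{U_s=u\}}.$$
For real $\mu$, convexity gives $e^{\mu\phi_s}-1\le\phi_s(e^\mu-1)$. Conditioning successively on the arrivals, we get
$$\mathbb E\exp\big(\mu W_u-(e^\mu-1)f_uW\big)\le1 .$$
Apply Markov's inequality with $\mu=\lambda$ for $u$, and with $\mu=-\lambda$ for $v$. Each of the following then fails with probability at most $e^{-L}$:
$$\lambda W_u\le(e^\lambda-1)f_uW+L,\qquad(1-e^{-\lambda})f_vW\le\lambda W_v+L.$$
Eliminating $W$ gives $W_u/f_u\le e^\lambda W_v/f_v+4L/(\lambda f_*)$. By (12), with probability at least $1-2n^2e^{-L}$,
$$\|g_v^*\|_u\le\theta\|g\|_v+C(L/f_*)^{1/p}\qquad\text{for all }u,v.$$

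User $u$ has at most $L+k_*$ purchases in $S\cup I_0$. Minkowski's inequality applied to (11) therefore yields
$$\|g\|_u\le C(L/f_*)^{1/p}+\theta\sum_vQ_{uv}\|g\|_v.$$
Move the sum to the left and multiply by $(I-\theta Q)^{-1}$. ∎

**Step 2: all sets at once.** The most influential purchases depend on later arrivals, so Lemma 3 does not apply to them directly. We use a union bound, whose cost is absorbed by the gap between $\gamma$ and $1/p$.

Put $\Lambda=\log(e/f_*)$ and $\tau=f_*t/\Lambda$. For an integer $1\le k\le\tau$, let
$$L_k=k+\log(2n^2)+k\log(et/k).$$
Since $n\le1/f_*$, we have $\log(2n^2)\le2\Lambda$. Also $\log(t/\tau)\le2\Lambda$. Hence $L_k\le6k\Lambda\log(e\tau/k)$.

There are at most $(et/k)^k$ sets of size $k$. So the conclusion of Lemma 3, with $L=L_k$, holds for all of them except with probability $e^{-k}$. By Chernoff's bound, $N_u^t\ge f_ut/2$ for all $u$ except with probability $ne^{-\tau/8}$. On these events, Hölder's inequality gives, for all $u$ and all $|S|=k$,
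$$G_u^t(S\cup I_0)\le\Big(\frac{f_u}{N_u^t}\Big)^{1/p}\|g\|_u\le C\Big(\frac k\tau\log\frac{e\tau}k\Big)^{1/p}\le C\Big(\frac k\tau\Big)^\gamma. \tag{13}$$

Fix an integer $1\le r\le\tau$. Except with probability $2e^{-r}+ne^{-\tau/8}$, (13) holds for all $r\le k\le\tau$.

**Step 3: concentration.** Condition on arrivals for which this is so, and fix $u$. Sort $G_u^t(1),\dots,G_u^t(t)$ as $a_1\ge\dots\ge a_t$.

By (13), $a_k\le Ck^{-1}(k/\tau)^\gamma$ for $r\le k\le\tau$. Also $a_k\le B/k$ and $\sum_ka_k\le B$, so $\sum_{k>\tau}a_k^2\le B^2/\tau$. Since $2\beta-1\le0$ and $\gamma>\beta$,
$$\sum_{k>r}a_k^2\le C\,\frac{r^{2\beta-1}}{\tau^{2\beta}}\sum_{k\le\tau}\frac1k\Big(\frac k\tau\Big)^{2(\gamma-\beta)}+\frac{B^2}\tau\le\frac Cr\Big(\frac r\tau\Big)^{2\beta}.$$

In (6), the set $I_0$ and the $r$ largest coefficients contribute at most $C(r/\tau)^\beta$, by (13). By Lemma 1(ii), the other terms contribute at most $C(r/\tau)^\beta$, except with probability $2e^{-r}$. A union bound over $u$ gives a constant $C_1\ge1$ with
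$$\Pr\big(\|z^t-x^\infty\|_\infty>C_1(r/\tau)^\beta\big)\le2e^{-r}+ne^{-\tau/8}+2ne^{-r}\le5ne^{-r/8}.$$
This bound is trivially true for $r=0$ as well. Taking $r=\lfloor(\varepsilon/C_1)^{1/\beta}\tau\rfloor$ proves (5).

**The lower bounds.** By (6) and Lemma 1(i),
$$\mathbb E\big[(z_u^t-x_u^\infty)^2\mid\text{arrivals}\big]\ge\kappa^2\sum_{i\ge1}G_u^t(i)^2. \tag{14}$$
Each purchase of $u$ up to time $t$ has influence at least $1/N_u^t\ge1/(t+k_u)$ on $u$. So the mean square error is at least $\kappa^2f_ut/(t+k_u)^2$, which is the first claim in (b).

Now let the weights be uniform and the arrivals typical. By the Perron–Frobenius theorem there is a nonzero vector $q\ge0$ with $q^{\mathsf T}Q=\rho q^{\mathsf T}$. Let $i_0\ge1$ be the first purchase by a user with $q_u>0$. Define
$$V_u(t)=N_u^t\,G_u^t(i_0),\qquad Y(t)=\sum_u\frac{q_u}{f_u}V_u(t).$$
These are nondecreasing in $t$, and $Y(i_0)>0$.

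Fix $\eta>0$ and put $T'=\lfloor(1+\eta)T\rfloor$. User $u$ makes $(1+o(1))\eta f_uT$ purchases $s\in(T,T']$. Each of them satisfies
$$R(s,i_0)\ge\sum_vQ_{uv}\frac{V_v(T)}{N_v^{T'}},\qquad N_v^{T'}=(1+o(1))(1+\eta)f_vT.$$
Summing with coefficients $q_u/f_u$ gives
$$Y(T')\ge\Big(1+\frac{\rho\eta}{1+\eta}-o(1)\Big)Y(T).$$
Iterating, we obtain
$$\liminf_{t\to\infty}\frac{\log Y(t)}{\log t}\ge\frac{\log\big(1+\rho\eta/(1+\eta)\big)}{\log(1+\eta)}.$$
The right side tends to $\rho$ as $\eta\to0$. Hence, for each $\delta>0$, we have $\max_uG_u^t(i_0)\ge t^{\rho-1-\delta}$ with probability tending to one. Together with (14), this proves the second claim in (b). ∎
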